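\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}

\begin{document}

\title{Optimal Error Exponents for Discrimination between Gaussian
Long-Range Dependence and a Change in Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
We ask how small the probability of mistaking long-range dependence for a change in mean
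can be made. Under the null hypothesis, short-range dependent noise with long-run variance
$\sigma^2$ has one change of bounded size $\Delta_n$ at time $[n\theta]$, and
$n\Delta_n^2\to\infty$. The alternative consists of stationary Gaussian laws of arbitrary
amplitude whose spectral densities, up to a regular short-memory factor, are non-increasing
and fall no faster than $\lambda^{-2d}$, $0<d<1/2$. We prove that every test with
asymptotic level $\alpha<1$ under independent Gaussian noise has worst-case type II error
at least $\exp\{-(C(d,\theta)+o(1))(n\Delta_n^2/\sigma^2)^{1/(1+2d)}\}$, and we give
$C(d,\theta)$ in closed form. The constant is sharp. For noise with summable covariances
and fourth cumulants, it is approached by tests that need only $d$ and lower bounds on the
signal and on $\theta(1-\theta)$. A sign-type test attains the same order of the exponent
for near epoch dependent noise, when the Gaussian alternative is observed through an
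unknown strictly monotone function, and with a growing number of outliers. Against all
stationary Gaussian laws the optimal exponent has order $\sqrt n|\Delta_n|$.
\end{abstract}

\section{Introduction}

The effect found by \citet{Hurst} in hydrologic records has two competing explanations,
long-range dependence and a non-constant mean. \citet{BGW} and \citet{GKL} showed that
trends and level shifts can reproduce the behaviour of rescaled range statistics under
long memory, and \citet{Kuensch} used the periodogram to separate long memory from a
monotone trend.

For a single change in mean, \citet{BHKS} proposed to split the sample at an estimated
change-point and to examine both parts by CUSUM statistics; see \citet{BP} for related
tests. \citet{Gerstenberger} constructed a Wilcoxon version that is robust to outliers.
She derived its null limit for near epoch dependent noise and a change of size
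$\Delta_n\to0$ with $n\Delta_n^2\to\infty$. She also proved consistency against each fixed
strictly monotone function of a long memory Gaussian process.

This consistency result gives no rate and no uniformity over the alternative. Both can be
had, because the condition $n\Delta_n^2\to\infty$ makes the change visible, and a
stationary process that is to pass for the null hypothesis has to imitate it. In this paper
we determine how likely such an imitation can be. This gives a limit to any uniform
strengthening of the consistency theorem, whatever test is used.

The closest earlier work interchanges the two hypotheses. Tests for a change in mean under
long memory were developed by \citet{HR}, \citet{Shao} and \citet{Betken}, among others,
and \citet{DRT} computed the local power of the CUSUM and Wilcoxon tests. \citet{KSN}
obtained nearly minimax detection rates for a shift in Gaussian data. In those power and
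minimax results the noise has the same law with and without the change. Here the stationary
law may choose its spectrum so as to resemble a change in different noise. We are not aware
of an earlier determination of the resulting error exponent.

\subsection*{Testing problem and sign-type testing procedure}

From observations $X_1,\dots,X_n$ we wish to decide between

\medskip
{\boldmath$H_0$}: stationary short-range dependent noise with long-run variance $\sigma^2$
and one change in mean, of size $\Delta_n$, at time $[n\theta]$;

\medskip
{\boldmath$H_1$}: a stationary Gaussian process, which may have long memory, or a strictly
monotone function of such a process.

\medskip
We keep the asymptotic level below $\alpha<1$ and minimise the largest probability of
accepting $H_0$ over a class of alternatives. Suppose that $\Delta_n$ is bounded and that
$\delta_n^2=n\Delta_n^2/\sigma^2\to\infty$. For Gaussian alternatives with memory at most
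$d$, in the sense of Definition~\ref{def:class}, the optimal error is
$\exp\{-(1+o(1))E_n\}$, where
\begin{equation}\label{eq:En}
E_n=\frac d\pi\left(\frac{\pi(1+2d)\,\{\theta(1-\theta)\}^{1-2d}}
{2d(1-2d)\,\Gamma(1-d)^2}\;\delta_n^2\right)^{1/(1+2d)} .
\end{equation}
The lower bound needs only that the test keeps its level for independent Gaussian noise.
The upper bound holds for noise with summable covariances and fourth cumulants. If all
stationary Gaussian laws are admitted, the optimal exponent has order $\delta_n$. For a
change of fixed size the two exponents are of order $n^{1/(1+2d)}$ and $\sqrt n$.

The order of $E_n$ can also be reached by a robust test built from the paired signs of
\citet{CS}. Fix $\tau\in(0,1/2)$ and an integer $t$, and let $m=[\tau n]$ and
$b=[n/(2t)]$. We compare the two ends of the sample, and the two halves of each of $t$
blocks:
\[
S_0=\sum_{i=1}^{m}\sgn(X_{i+n-m}-X_i),\qquad
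S_j=\sum_{i=2(j-1)b+1}^{(2j-1)b}\sgn(X_{i+b}-X_i),\quad 1\le j\le t .
\]
Let $\hat s$ be the larger of $1$ and the $\lceil t/2\rceil$-th smallest of the numbers
$|S_j|/\sqrt b$, $1\le j\le t$. The sign-type test accepts $H_0$ if and only if
\begin{equation}\label{eq:signtest}
|S_0|\ge \hat s\,\sqrt n\;t^{\,d+1/2}.
\end{equation}
Its error is exponentially small in $t$, and $t$ may be taken of order
$(n\Delta_n^2)^{1/(1+2d)}$.

Section~\ref{sec:main} contains the assumptions and the precise statements.
Section~\ref{sec:proofs} contains the proofs.

\section{Definitions, assumptions and main results}\label{sec:main}

We write $C$ and $c$ for positive constants that may change between occurrences. Spectral
densities are normalised by $\gamma_k=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)
\,d\lambda$, and $T_n(f)=(\gamma_{i-j})_{i,j\le n}$. A test is identified with the set
$\A_n\subset\mathbb R^n$ on which it accepts $H_0$. It has \emph{asymptotic level $\alpha$}
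under a sequence of null laws $\p$ if $\liminf_n\p(\A_n)\ge1-\alpha$.

\subsection*{Null hypothesis: short-range dependence with a change in mean}

Let $(Y_i)$ be strictly stationary and centred, with a law that does not depend on $n$,
and let
\begin{equation}\label{eq:null}
X_i=\mu+\Delta_n1_{\{i>k^*\}}+Y_i,\qquad 1\le i\le n .
\end{equation}

\begin{assumption}\label{as:change}
$k^*=[n\theta]$ with fixed $\theta\in(0,1)$, the sequence $\Delta_n$ is bounded, and
$n\Delta_n^2\to\infty$.
\end{assumption}

We use one of the following two conditions on the noise.

\begin{assumption}\label{as:mom}
$\E Y_0^4<\infty$, $\sum_k|\Cov(Y_0,Y_k)|<\infty$,
$\sum_{j,k,l}|\mathrm{cum}(Y_0,Y_j,Y_k,Y_l)|<\infty$, and
$\sigma^2=\sum_k\Cov(Y_0,Y_k)>0$.
\end{assumption}

\begin{assumption}\label{as:ned}
$Y_i=\phi(Z_i,Z_{i-1},\dots)$ for a stationary process $(Z_i)$ with absolute regularity
coefficients $\beta_k$. The constants $a_k=\E|Y_0-\E(Y_0\mid Z_{-k},\dots,Z_k)|$ satisfy
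$\sum_k(\beta_k+\sqrt{a_k})<\infty$. The variables $Y_0$ and $Y_k-Y_0$, $k\ge1$, have
densities bounded by a common constant.
\end{assumption}

Assumptions \ref{as:change} and \ref{as:ned} follow from those of \citet{Gerstenberger}.
Independent Gaussian noise satisfies both Assumptions \ref{as:mom} and \ref{as:ned}.

\subsection*{Alternative: long-range dependence}

The condition $\gamma_k\sim c_0k^{2d-1}$ says nothing about any finite set of lags. For the
parameter $d$ to influence a uniform bound, it has to restrict the spectrum at all low
frequencies.

\begin{definition}\label{def:class}
Let $0<d<1/2$ and $M\ge1$. The class $\G(d,M)$ consists of the laws of $n$ consecutive
values of a stationary Gaussian process with arbitrary mean and with spectral density
$f=f_0g$, where $f_0$ and $g$ are even and, on $(0,\pi]$,
\begin{enumerate}[a)]
\item $f_0$ is positive and non-increasing, and $\lambda^{2d}f_0(\lambda)$ is
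non-decreasing;
\item $M^{-1}\le g(\lambda)\le M$ and $|g(\lambda)-1|\le M\lambda$.
\end{enumerate}
\end{definition}

Fractional Gaussian noise, and any stationary invertible ARFIMA process, with memory
parameter in $[0,d]$ belongs to $\G(d,M)$ for some $M$. It remains in the class when
independent Gaussian white noise of any variance is added. No lower bound is placed on the
amplitude of the long memory component.

\subsection*{Main results}

Put
\begin{equation}\label{eq:const}
I(\theta)=\frac{\{\theta(1-\theta)\}^{1-2d}}{(1-2d)\,\Gamma(1-d)^2},\qquad
A=\frac{2d^2}{\pi(1+2d)},\qquad
J_n=\Big(\frac dA\,I(\theta)\,\delta_n^2\Big)^{1/(1+2d)} .
\end{equation}
The exponent \eqref{eq:En} is $E_n=dJ_n/\pi$. Under Assumption \ref{as:change},
$J_n\to\infty$ and $J_n=O(n^{1/(1+2d)})$. Our first result is the lower bound.

\begin{theorem}\label{th:lower}
Let the $Y_i$ in \eqref{eq:null} be independent $N(0,\sigma^2)$ variables, let Assumption
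\ref{as:change} hold, and fix $d\in(0,1/2)$ and $\alpha<1$. Let $Q_n\in\G(d,1)$ have a
suitably chosen mean and the spectral density
\[
f_n(\lambda)=\sigma^2\max\big\{1,\,(J_n/|n\lambda|)^{2d}\big\}.
\]
For each $n$, its covariances satisfy $\gamma_k\sim c_nk^{2d-1}$ as $k\to\infty$, with
$c_n>0$. Every test of asymptotic level $\alpha$ satisfies
\[
Q_n(\A_n)\ge\exp\{-(1+o(1))E_n\}.
\]
\end{theorem}

Thus $Q_n$ lies in the alternative of \citet{Gerstenberger}, with a linear transformation.
The bound applies even to tests that know all parameters of both laws. The next theorem
shows that the constant cannot be improved, and that this knowledge is not needed.

\begin{theorem}\label{th:upper}
Fix $d,\tau\in(0,1/2)$, $\eta\in(0,1)$ and a sequence $t_n\to\infty$. There is a test,
depending only on these quantities, with the following properties.
\begin{enumerate}[a)]
\item For every $M$ and all large $n$,
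$\ \sup_{Q\in\G(d,M)}Q(\A_n)\le\exp\{-(1-\eta)t_n\}$.
\item Under Assumptions \ref{as:change} and \ref{as:mom}, if $\tau\le\theta\le1-\tau$ and
$E_n\ge t_n$ for large $n$, then $\p(\A_n)\to1$.
\end{enumerate}
\end{theorem}

Taking $t_n=E_n$ and $\eta$ small matches Theorem \ref{th:lower}.

\begin{remark}\label{rem:costs}
Both proofs rest on the identity
\begin{equation}\label{eq:min}
E_n=\min_{N>0}\Big\{AN+\frac{I(\theta)\,\delta_n^2}{2N^{2d}}\Big\},
\end{equation}
in which the minimum is attained at $N=J_n$. Here $N/n$ is the frequency below which the
spectrum of the alternative exceeds $\sigma^2$. The first term is the cost of hiding this
excess, and the second is the cost of producing the step. For fixed $\delta_n$ and
$d\to0$, $E_n$ tends to $\theta(1-\theta)\delta_n^2/2$, the Kullback--Leibler divergence
between the change and the nearest constant mean in white noise.
\end{remark}

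We now allow heavy tails, unknown monotone transformations and outliers.

\begin{theorem}\label{th:sign}
Fix $d,\tau\in(0,1/2)$. Let $t=t_n$ be integers with $t_n\to\infty$ and $t_n=o(n)$, and let
$o_n=o(\sqrt{nt_n})$. Apply the test \eqref{eq:signtest} after at most $o_n$ observations
have been replaced by arbitrary values. Their positions and values may depend on the data.
\begin{enumerate}[a)]
\item There is $c=c(d,M)>0$ such that, for all large $n$, the acceptance probability is at
most $\exp(-ct_n)$ whenever $X_i=G(\xi_i)$, the law of $(\xi_1,\dots,\xi_n)$ is in
$\G(d,M)$, and $G$ is strictly monotone.
\item Under Assumptions \ref{as:change} and \ref{as:ned}, with $\tau\le\theta\le1-\tau$,
the test has asymptotic level $\alpha\in(0,1)$ if $n\Delta_n^2\ge Ct_n^{1+2d}$ for large
$n$. The constant $C$ depends only on $\alpha$, $\tau$, $\sup_n|\Delta_n|$ and the law of
the noise.
\end{enumerate}
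\end{theorem}

By Theorem \ref{th:lower}, the order $(n\Delta_n^2)^{1/(1+2d)}$ obtained in this way is
optimal. Finally we drop all restrictions on the spectrum.

\begin{theorem}\label{th:all}
Let Assumption \ref{as:change} hold and let $\alpha\in(0,1)$.
\begin{enumerate}[a)]
\item Let the $Y_i$ be independent $N(0,\sigma^2)$ variables and $d\in(0,1/2)$. There are
stationary Gaussian laws $Q_n$ with covariances $\gamma_k\sim c_nk^{2d-1}$, $c_n>0$, such
that every test of asymptotic level $\alpha$ satisfies
$Q_n(\A_n)\ge\exp\{-C\delta_n/(1-\alpha)\}$ for large $n$. Here $C$ is absolute.
\item Let $\tau\in(0,1/2)$, and let $t_n\to\infty$ be integers with $t_n=o(n)$. There is a
test depending only on $\tau$ and $t_n$ such that, for all large $n$,
$Q(\A_n)\le\exp(-\tau t_n/200)$ for every stationary Gaussian law $Q$. Under Assumption
\ref{as:mom}, with $\tau\le\theta\le1-\tau$, it has asymptotic level $\alpha$ if
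$n\Delta_n^2\ge Ct_n^2$ for large $n$. Here $C$ depends only on $\alpha$ and the law of the
noise.
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds concern the worst case, and the laws $Q_n$ depend on $n$, as the null laws do.
The tests rely on the presence of a change and do not keep their level when $\Delta_n=0$.
This cannot be avoided. For fixed $n$, Gaussian white noise is the limit in total variation
of the long memory laws with spectral densities $1+\epsilon|\lambda|^{-2d}$, as
$\epsilon\to0$. A test that accepts white noise with probability $p$ therefore has
worst-case error at least $p$.

We do not determine the optimal constants in Theorems \ref{th:sign} and \ref{th:all}. When
both the transformation $G$ and the spectrum are unrestricted, we prove only the lower
bound of Theorem \ref{th:all}\,a).
\end{remark}

\section{Proofs}\label{sec:proofs}

For $x\in\mathbb R^n$ let $\hat x(\lambda)=\sum_jx_je^{-ij\lambda}$, so that
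$x^\top T_n(f)x=(2\pi)^{-1}\int_{-\pi}^\pi|\hat x|^2f$. We write $\one$ for the vector of
ones, $z=(1_{\{i>k^*\}})_{i\le n}$ for the step, and $\preceq$ for the order of symmetric
matrices. The indicator vector $x$ of an interval satisfies
$|\hat x(\lambda)|\le\min\{n,\pi/|\lambda|\}$.

\subsection{Auxiliary results}

From $x^\top T_n(f)^{-1}x=\sup_y\langle x,y\rangle^2/y^\top T_n(f)y$, Parseval's identity
and the Cauchy--Schwarz inequality, we obtain for $f$ bounded away from zero
\begin{equation}\label{eq:inv}
x^\top T_n(f)^{-1}x\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat x|^2}{f}.
\end{equation}

The first lemma is a Szeg\H o theorem of the type proved by \citet{KMS}, for symbols that
shrink to the origin. The eigenvector estimate in its proof is that of \citet{LS}.

\begin{lemma}\label{lem:szego}
Let $v\ge0$ be even and integrable on $\mathbb R$, let $N\to\infty$ with $N/n\to0$, and put
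$v_n(\lambda)=v(n\lambda/N)$. Let $h$ be Lipschitz on $[0,\infty)$ and differentiable at
$0$, with $h(0)=0$. Then
\[
N^{-1}\tr h\big(T_n(v_n)\big)\to\frac1{2\pi}\int_{\mathbb R}h(v(x))\,dx .
\]
\end{lemma}

\begin{proof}
Replacing $v$ by $u$ changes $T_n(v_n)$ by at most $N\|v-u\|_1/(2\pi)$ in trace norm. By
Lidskii's inequality, it changes the left side by at most $C\|v-u\|_1$, and the same holds
for the right side. So we may assume that $v$ is smooth with compact support. The function
$h(x)/x$ can be approximated uniformly by polynomials on $[0,\max v]$, and
$\tr T_n(v_n)=O(N)$. So we may assume that $h$ is a polynomial.

Let $V$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $v_n$, and let $P$
be the projection onto the coordinates $1,\dots,n$. If $y$ is a unit eigenvector of
$T_n(v_n)$ with eigenvalue $\ell$, then $\langle y,(V-\ell)y\rangle=0$. Taylor's formula
gives
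\[
|\langle y,h(V)y\rangle-h(\ell)|\le C\|(V-\ell)y\|^2=C\|(\mathrm{Id}-P)Vy\|^2 .
\]
Summing over an eigenbasis yields
$|\tr Ph(V)P-\tr h(T_n(v_n))|\le C\sum_k|k|\gamma_k^2$, where the $\gamma_k$ are the
Fourier coefficients of $v_n$. These equal $(N/n)\check v(kN/n)$ for a fixed Schwartz
function $\check v$, so the sum is $O(1)$. Finally,
$\tr Ph(V)P=N(2\pi)^{-1}\int h(v)$ for large $n$.
\end{proof}

For $W\in L^2[0,1]$, extended by zero, let $\hat W(\omega)=\int W(x)e^{-i\omega x}dx$ and
\[
\|W\|_d^2=\frac1{2\pi}\int_{\mathbb R}|\hat W(\omega)|^2|\omega|^{-2d}\,d\omega .
\]

\begin{lemma}\label{lem:green}
$\displaystyle I(\theta)=\sup\Big\{\Big(\int_\theta^1W\Big)^2:\
W\in L^2[0,1],\ \int_0^1W=0,\ \|W\|_d=1\Big\}$.
\end{lemma}

\begin{proof}
Put $s=1-d\in(1/2,1)$ and $u(x)=-\int_0^xW$. Then $u$ ranges over $H^1_0(0,1)$, with
$u(\theta)=\int_\theta^1W$ and $\|W\|_d^2=(2\pi)^{-1}\int|\omega|^{2s}|\hat u|^2$. This is
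the energy form of the fractional Laplacian of order $s$ with zero exterior condition, and
$H^1_0(0,1)$ is dense in its domain. Since $s>1/2$, the domain is a reproducing kernel
Hilbert space whose kernel is the Green function. The supremum is therefore the value of
the Green function of $(0,1)$ at $(\theta,\theta)$.

On $(-1,1)$ the Green function is
\[
\frac{|x-y|^{2s-1}}{4^s\,\Gamma(s)^2}\int_0^{(1-x^2)(1-y^2)/|x-y|^2}
\frac{r^{s-1}}{\sqrt{1+r}}\,dr ;
\]
see \citet{BGR} or \citet[Theorem 3.1]{Bucur}. As $y\to x$ it tends to
$4^{-s}\Gamma(s)^{-2}(1-x^2)^{2s-1}/(s-1/2)$. Passing to $(0,1)$ multiplies this by
$2^{1-2s}$ and replaces $1-x^2$ by $4\theta(1-\theta)$. The result is $I(\theta)$.
\end{proof}

We shall also use the elementary identity
\begin{equation}\label{eq:A}
\frac1{2\pi}\int_0^1\big(\log x^{-2d}-1+x^{2d}\big)\,dx=A .
\end{equation}

\subsection{Proof of Theorem \ref{th:lower}}

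We follow the change of measure in the Chernoff--Stein lemma. Take $\sigma=1$ and $\mu=0$,
and write $J=J_n$. For $k\ge1$,
\[
\gamma_k=\frac1\pi\int_0^{J/n}\big\{(J/(n\lambda))^{2d}-1\big\}\cos(k\lambda)\,d\lambda
=c_nk^{2d-1}+O(k^{-1})
\]
as $k\to\infty$, with $c_n=(J/n)^{2d}\,\Gamma(1-2d)\sin(\pi d)/\pi>0$.

Let $v(x)=(|x|^{-2d}-1)_+$, so that $\Sigma=T_n(f_n)=\mathrm{Id}+T_n(v_n)$ with $N=J$.
Choose the mean $\mu_n$ of $Q_n$ to minimise $u^\top\Sigma^{-1}u$, where
$u=\Delta_nz-\mu_n\one$.

\paragraph{The cost of the step.}
By duality,
\[
u^\top\Sigma^{-1}u=\Delta_n^2\sup_{w\perp\one}\frac{\langle w,z\rangle^2}{w^\top\Sigma w}.
\]
Given $w\perp\one$, define $W(x)=w_{\lceil nx\rceil}$. Then
$|\hat W(n\lambda)|^2=n^{-2}|\hat w(\lambda)|^2\chi(\lambda)$, where
$\chi(\lambda)=\sin^2(\lambda/2)/(\lambda/2)^2$. We have
$\sum_{l\in\mathbb Z}\chi(\lambda+2\pi l)=1$, and $|\lambda+2\pi l|\ge|\lambda|$ for
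$|\lambda|\le\pi$. Hence
\[
\|W\|_d^2\le\frac{n^{-1-2d}}{2\pi}\int_{-\pi}^{\pi}|\hat w|^2|\lambda|^{-2d}\,d\lambda
\le\frac{w^\top\Sigma w}{nJ^{2d}} .
\]
Since $\langle w,z\rangle=n\int_{k^*/n}^1W$, Lemma \ref{lem:green} gives
\begin{equation}\label{eq:stepcost}
u^\top\Sigma^{-1}u\le I(k^*/n)\,\delta_n^2J^{-2d}=(1+o(1))AJ/d .
\end{equation}

\paragraph{The likelihood ratio.}
Under the null law $\p$,
\[
\Lambda=\log\frac{d\p}{dQ_n}
=\tfrac12\log\det\Sigma+\tfrac12(Y+u)^\top\Sigma^{-1}(Y+u)-\tfrac12\|Y\|^2 .
\]
Let $h(x)=\log(1+x)-x/(1+x)$. By Lemma \ref{lem:szego}, \eqref{eq:A} and
\eqref{eq:stepcost},
\[
\E\Lambda=\tfrac12\tr h(T_n(v_n))+\tfrac12u^\top\Sigma^{-1}u
\le(1+o(1))AJ\Big(1+\frac1{2d}\Big)=(1+o(1))E_n .
\]
Since $\Sigma\succeq\mathrm{Id}$,
\[
\Var\Lambda=\tfrac12\tr(\mathrm{Id}-\Sigma^{-1})^2+\|\Sigma^{-1}u\|^2
\le\tfrac12\tr T_n(v_n)+u^\top\Sigma^{-1}u=O(J).
\]
Chebyshev's inequality now gives
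\[
Q_n(\A_n)\ge e^{-\E\Lambda-J^{2/3}}\,\p\big(\A_n\cap\{\Lambda\le\E\Lambda+J^{2/3}\}\big)
\ge(1-\alpha-o(1))\,e^{-(1+o(1))E_n}. \qed
\]

\subsection{Proof of Theorem \ref{th:upper}}

\subsubsection{Construction of the test}

Fix a small $\epsilon\in(0,1)$, to be chosen in terms of $d$ and $\eta$. By Lemma
\ref{lem:green} and compactness, there is a finite set $\mathcal W\subset L^2[0,1]$ of
functions with $\int W=0$ and $\|W\|_d=1$ such that
\[
\max_{W\in\mathcal W}\Big(\int_\theta^1W\Big)^2\ge(1-\epsilon)I(\theta),
\qquad\tau\le\theta\le1-\tau .
\]
To each $W$ associate the vector $w\perp\one$ with $w_i=n\int_{(i-1)/n}^{i/n}W$. The step
is measured by
\[
L^2=\max_{W\in\mathcal W}\langle w,X\rangle^2/n .
\]

To measure the noise level, let $v(x)=|x|^{-2d}1_{\{\epsilon\le|x|\le1\}}$ and
$V_N=T_n(v(n\,\cdot/N))$. Let $B_N$ be the matrix obtained by applying the function
$x\mapsto(1-1/x)_+$, which vanishes on $[0,1]$, to $V_N$. With $X_c=X-\bar X_n\one$, put
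\[
s^2(N)=X_c^\top B_NX_c/\tr B_N .
\]
We have $0\preceq B_N\preceq V_N$, $B_N\preceq\mathrm{Id}$ and
$\|V_N\|\le\epsilon^{-2d}$. If $N\to\infty$ and $N/n\to0$, then Lemma \ref{lem:szego} shows
that $\tr B_N/N$ has a positive limit and that
\begin{equation}\label{eq:Aeps}
\frac{\tr\log_+V_N-\tr B_N}{2N}\to
A_\epsilon=\frac1{2\pi}\int_\epsilon^1\big(\log x^{-2d}-1+x^{2d}\big)\,dx .
\end{equation}
By \eqref{eq:A}, $A_\epsilon\to A$ as $\epsilon\to0$.

Let $R=\lceil(1+1/(2d))/\epsilon\rceil$. For $J>0$ put $N_r=r\epsilon J$ and
\[
\A(J)=\Big\{L^2\ge(1-\epsilon)^2\,\frac Ad\,J^{1+2d}\max_{1\le r\le R}s^2(N_r)\Big\}.
\]
The acceptance region $\A_n$ is the union of the sets $\A(J)$ over all $J=2^j\pi t_n/d$,
$j=0,1,\dots$, with $J\le n^{1/(1+d)}$.

\subsubsection{Behaviour under the null hypothesis}

\begin{lemma}\label{lem:s}
Let Assumptions \ref{as:change} and \ref{as:mom} hold. If $N\to\infty$, $N/n\to0$ and
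$n\Delta_n^2/N^2\to0$, then $s^2(N)\to\sigma^2$ in probability.
\end{lemma}

\begin{proof}
The symbol of $V_N$ is bounded and vanishes for $|\lambda|<\epsilon N/n$. Hence the
indicator $x$ of an interval satisfies $x^\top B_Nx\le x^\top V_Nx\le Cn/N$. The vector
$X_c-Y$ is a linear combination of $z$ and $\one$, so
\[
(X_c-Y)^\top B_N(X_c-Y)\le C(\Delta_n^2+\bar Y_n^2)\,n/N=o_P(N).
\]
It remains to treat $Y^\top B_NY$. The spectral density $f_Y$ is continuous and
$f_Y(0)=\sigma^2$. We have
\[
|\E Y^\top B_NY-\sigma^2\tr B_N|\le\tr\big(V_NT_n(|f_Y-\sigma^2|)\big).
\]
The right side is $n/(2\pi)$ times the integral of $v(n\lambda/N)$ against a Fej\'er mean
of $|f_Y-\sigma^2|$. Fej\'er means of a continuous function converge uniformly, so this is
$o(N)$. Finally,
\[
\Var(Y^\top B_NY)\le\Big(2\|f_Y\|_\infty^2+\sum_{j,k,l}|\mathrm{cum}(Y_0,Y_j,Y_k,Y_l)|\Big)
\tr B_N^2=O(N). \qedhere
\]
\end{proof}

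\begin{proof}[Proof of Theorem \ref{th:upper}\,b)]
For large $n$ we have $\pi t_n/d\le J_n\le n^{1/(1+d)}$. So one of the values $J$ used by
the test satisfies $J\le J_n<2J$. Since $n\Delta_n^2=O(J^{1+2d})=o(J^2)$, Lemma
\ref{lem:s} gives $\max_rs^2(N_r)\to\sigma^2$ in probability. Moreover,
$\langle w,X\rangle=n\Delta_n\int_{k^*/n}^1W+O_P(\sqrt n)$. Therefore
\[
L^2\ge(1-\epsilon-o_P(1))\,\sigma^2I(\theta)\delta_n^2
=(1-\epsilon-o_P(1))\,\sigma^2\frac Ad\,J_n^{1+2d},
\]
and $\p(\A(J))\to1$.
\end{proof}

\subsubsection{Behaviour under the alternative}

Let $Q\in\G(d,M)$ have spectral density $f=f_0g$. The statistics do not depend on the mean,
so we take it to be zero. Choose a constant $K$ with
$MK^{-2d}\int W^2\le\epsilon/2$ for all $W\in\mathcal W$, and put
$\kappa=K^{2d}f_0(K/n)$. By Definition \ref{def:class},
\begin{equation}\label{eq:shape}
\begin{aligned}
&f_0(\lambda)\le\kappa|n\lambda|^{-2d}&&\text{for }0<|\lambda|\le K/n,\\
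&\kappa|n\lambda|^{-2d}\le f_0(\lambda)\le\kappa K^{-2d}&&\text{for }K/n\le|\lambda|\le\pi .
\end{aligned}
\end{equation}
The single number $\kappa$ will control both costs in \eqref{eq:min}.

\begin{lemma}\label{lem:two}
Let $N\to\infty$ with $N/n\to0$. Uniformly in $Q\in\G(d,M)$ and $W\in\mathcal W$, for large
$n$,
\begin{align}
\Var\langle w,X\rangle&\le(1+\epsilon)\kappa n,\label{eq:macro}\\
Q\big(s^2(N)\le\kappa N^{-2d}\,\big|\,\langle w,X\rangle\big)
&\le\exp\{-(A_\epsilon-o(1))N\}.\label{eq:micro}
\end{align}
\end{lemma}

\begin{proof}
We have $n^{-1}|\hat w(\omega/n)|\to|\hat W(\omega)|$ uniformly on $[-K,K]$. By
\eqref{eq:shape}, the frequencies $|\lambda|\le K/n$ therefore contribute at most
$(1+o(1))\kappa n\|W\|_d^2$ to the variance. The other frequencies contribute at most
$M\kappa K^{-2d}\|w\|^2\le\epsilon\kappa n/2$. This proves \eqref{eq:macro}.

Let $U=N^d\kappa^{-1/2}X$ have covariance matrix $\Sigma$. For large $n$ we have
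$\epsilon N\ge K$, so \eqref{eq:shape} gives $\Sigma\succeq(1-MN/n)V_N$. Given
$\langle w,X\rangle$, the centred vector $U_c$ is Gaussian. Its covariance matrix $\Sigma'$
differs from $\Sigma$ by a matrix of rank at most three, one from conditioning and two from
centring. Whatever its conditional mean,
\[
\E\big(e^{-U_c^\top B_NU_c/2}\,\big|\,\langle w,X\rangle\big)
\le\det\big(\mathrm{Id}+B_N^{1/2}\Sigma'B_N^{1/2}\big)^{-1/2}.
\]
Let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $V_N$. Those of
$B_N^{1/2}V_NB_N^{1/2}$ are $(\ell_j-1)_+$. By Weyl's inequalities, the $j$-th eigenvalue
of $B_N^{1/2}\Sigma'B_N^{1/2}$ is at least $(1-MN/n)(\ell_{j+3}-1)_+$. Since
$\ell_1\le\epsilon^{-2d}$, the logarithm of the determinant is at least
\[
(1-MN/n)\tr\log_+V_N-3\log\epsilon^{-2d}.
\]
The event in \eqref{eq:micro} is $\{U_c^\top B_NU_c\le\tr B_N\}$. Markov's inequality and
\eqref{eq:Aeps} complete the proof.
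\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}\,a)]
Let $J\to\infty$ with $J/n\to0$. On $\A(J)$, let $r\in\{0,\dots,R\}$ be the largest index
with $\max_{1\le l\le R}s^2(N_l)\le\kappa N_r^{-2d}$, where $N_0^{-2d}=\infty$. Then
\[
s^2(N_r)\le\kappa N_r^{-2d}\quad\text{if }r\ge1,\qquad
L^2\ge(1-\epsilon)^2\frac Ad\,J^{1+2d}\,\kappa N_{r+1}^{-2d}\quad\text{if }r<R .
\]
We take a union bound over $W\in\mathcal W$, apply the Gaussian tail bound with
\eqref{eq:macro}, and then apply \eqref{eq:micro}. The probability of the case $r$ is at
most $\exp\{-(e_r-o(1))J\}$, where
\[
e_r=A_\epsilon r\epsilon+\frac{(1-\epsilon)^2}{1+\epsilon}\,\frac A{2d}\,
\big((r+1)\epsilon\big)^{-2d}\quad(r<R),\qquad e_R=A_\epsilon R\epsilon .
\]
For all $x>0$ we have $x+x^{-2d}/(2d)\ge1+1/(2d)$. Hence, for every $r$,
\[
e_r\ge\min\Big\{\frac{A_\epsilon}A,\frac{(1-\epsilon)^2}{1+\epsilon}\Big\}\,
A\Big(1+\frac1{2d}-\epsilon\Big).
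\]
The right side tends to $d/\pi$ as $\epsilon\to0$. Choose $\epsilon$ so that it exceeds
$(1-\eta/2)d/\pi$. Then, for large $n$,
\[
\sup_{Q\in\G(d,M)}Q(\A(J))\le\exp\{-(1-\eta/2)\,dJ/\pi\}.
\]
The sequence $J$ was arbitrary, so this bound holds simultaneously for all
$J\in[\pi t_n/d,\,n^{1/(1+d)}]$ once $n$ is large. Summing over $J=2^j\pi t_n/d$ proves the
claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:sign}}

Write $t=t_n$ and note that $b\to\infty$. In this subsection $S_0,\dots,S_t$ are computed
from the uncontaminated data, while $\hat s$ is computed from the contaminated data. Each
outlier changes $S_0$ by at most $2$, and at most one of $S_1,\dots,S_t$ by at most $2$.
Since $o_n=o(t\sqrt b)$, we have the following.
\begin{itemize}
\item[(O)] The outliers change $S_0$ by $o(\sqrt{nt})$. For each fixed $x>0$, they change
only $o(t)$ of the sums $S_1,\dots,S_t$ by more than $x\sqrt b$.
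\end{itemize}

\subsubsection{Behaviour under the null hypothesis}

Let $Y',Y''$ be independent copies of $Y_0$, and let $p(x)=\E\sgn(Y'-Y''+x)$.

\begin{lemma}\label{lem:ned}
Under Assumption \ref{as:ned}, $p(0)=0$ and $|p(x)|\ge c|x|$ on bounded sets. For all
integers $1\le q\le h$ and all real $x$,
\[
\E\Big(\sum_{i=1}^q\big\{\sgn(Y_{i+h}-Y_i+x)-p(x)\big\}\Big)^2\le Cq .
\]
\end{lemma}

\begin{proof}
We have $|p(x)|=\p(|Y'-Y''|<|x|)$. Cover a bounded interval of probability at least $1/2$
by at most $C/|x|$ disjoint half-open intervals of length $|x|$. By the Cauchy--Schwarz
inequality, $Y'$ and $Y''$ fall in the same one with probability at least $c|x|$.

Consider the terms with indices $i$ and $i+r$, where $1\le r<q$. The four times
$i<i+r<i+h<i+r+h$ have gaps of at least $\min\{r,h-r\}$. Put $l=[\min\{r,h-r\}/3]$, and
replace each of the four variables $Y_j$ by $\E(Y_j\mid Z_{j-l},\dots,Z_{j+l})$. By
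Markov's inequality and the bound on the densities, this changes one of the two signs with
probability at most $C\sqrt{a_l}$.

The joint law of the four approximations is within $3\beta_l$ in total variation of the
product of their marginal laws, where $\beta_0=1$. Under the product law, we may return to
four independent copies of $Y_0$ at a further cost $C\sqrt{a_l}$. For independent copies
the product of the two terms has mean zero. So its true mean is
$O(\beta_l+\sqrt{a_l})$, and the sum of these bounds over $r$ is bounded uniformly in $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sign}\,b)]
Each pair in $S_0$ has one member on each side of the change. By Lemma \ref{lem:ned},
$S_0=mp(\Delta_n)+O_P(\sqrt n)$. If $n\Delta_n^2\ge t^{1+2d}$, then (O) shows that the
contaminated value of $|S_0|$ exceeds $cn|\Delta_n|$ with probability tending to one.

At most one block contains the change, and $\E S_j^2\le Cb$ for all other blocks. By
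Markov's inequality there is a constant $C_\alpha$ such that, with probability at least
$1-\alpha$, at most $t/4+1$ blocks have $|S_j|>C_\alpha\sqrt b$. On this event (O) gives
$\hat s\le C_\alpha+1$ for large $n$. Thus \eqref{eq:signtest} holds as soon as
$cn|\Delta_n|\ge(C_\alpha+1)\sqrt n\,t^{d+1/2}$.
\end{proof}

\subsubsection{Behaviour under the alternative}

The numbers $|S_j|$ are invariant under strictly monotone maps. So we may take $X=\xi$,
with mean zero, variance one and covariance matrix $\Sigma=T_n(f_0g)$. Constants now depend
only on $d$ and $M$.

Definition \ref{def:class} gives $f_0(\pi)\le f_0(\lambda)\le f_0(\pi)(\pi/|\lambda|)^{2d}$.
Since the variance is one, $c\le f_0(\pi)\le C$. Hence
$\Sigma\succeq2\sigma_0^2\,\mathrm{Id}$ for a constant $\sigma_0>0$, and
$\rho^2=f_0(1/b)$ satisfies $c\le\rho^2\le Cb^{2d}$. Let
$\psi(x)=2\Phi(x/(\sigma_0\sqrt2))-1$, where $\Phi$ is the standard normal distribution
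function. Below, $\zeta$ denotes a standard Gaussian vector in $\mathbb R^n$.

\begin{lemma}\label{lem:S0}
For $y>0$, $\ \p(|S_0|\ge y)\le4\exp\{-cy^2/(n\rho^2t^{2d})\}$.
\end{lemma}

\begin{proof}
Splitting the frequencies at $1/n$ and using $|\hat x|^2\le n\|x\|^2$, we get
\[
\|\Sigma\|\le Mf_0(1/n)+n\int_0^{1/n}f\le Cf_0(1/n)\le C\rho^2t^{2d}.
\]
Write $\xi=\sigma_0\zeta+U$, with $U$ an independent centred Gaussian vector. Given $U$,
the signs in $S_0$ are independent, so Hoeffding's inequality applies to
$S_0-\E(S_0\mid U)$. The conditional mean $\sum_i\psi(U_{i+n-m}-U_i)$ is an odd function of
$U$ with Lipschitz constant $C\sqrt n$, and $\Cov(U)\preceq\Sigma$. Gaussian concentration
completes the proof.
\end{proof}

\begin{lemma}\label{lem:shat}
For large $n$, $\ \p(\hat s<c\rho)\le2e^{-t/32}$.
\end{lemma}

\begin{proof}
\emph{Step 1: independent shifts within the blocks.}
Let $h_j$ be $b^{-1/2}$ times the indicator of the second half of block $j$, and let
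$x=\sum_jy_jh_j$. Then
\[
|\hat x(\lambda)|^2\le|\hat y(2b\lambda)|^2\frac{Cb}{1+b^2\lambda^2},\qquad
\frac1{f(\lambda)}\le\frac{M(1+|b\lambda|^{2d})}{\rho^2}.
\]
We insert these bounds in \eqref{eq:inv} and integrate over the successive periods of
$\hat y(2b\lambda)$. Since $2d<1$,
\[
x^\top\Sigma^{-1}x\le C\rho^{-2}\|y\|^2\sum_{l\in\mathbb Z}\frac{1+|l|^{2d}}{1+l^2}
\le C\rho^{-2}\|y\|^2 .
\]
Equivalently, $\Sigma\succeq2c_1^2\rho^2\sum_jh_jh_j^\top$ for a constant $c_1>0$. Thus
\[
\xi=\sigma_0\zeta+c_1\rho\sum_{j=1}^t\nu_jh_j+U ,
\]
where $\zeta$, the standard normal variables $\nu_j$ and the centred Gaussian vector $U$
are independent, and $\Cov(U)\preceq\Sigma$. Given $U$, the sums $S_1,\dots,S_t$ are
independent.

\emph{Step 2: most blocks are regular.}
Let $D$ be the vector of the $tb$ differences $D_i=U_{i+b}-U_i$, where $i$ runs through the
first halves of the blocks. Then $\E\|D\|^2\le4tb$ and
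\[
\|\Cov(D)\|\le\sup_\lambda4\sin^2(b\lambda/2)f(\lambda)\le C\rho^2\le Cb^{2d}.
\]
Gaussian concentration gives $\p(\|D\|^2>9tb)\le\exp(-ctb^{1-2d})$, which is at most
$e^{-t/32}$ for large $n$. Call a block regular if $|D_i|\le12$ for at least half of its
differences. An irregular block contributes more than $72b$ to $\|D\|^2$. So at most $t/8$
blocks are irregular when $\|D\|^2\le9tb$.

\emph{Step 3: a regular block rarely has a small sum.}
Given $U$ and $\nu_j$, the sum $S_j$ has variance at most $b$ and mean $m_j(x_j)$, where
\[
x_j=c_1\rho\nu_j/\sqrt b,\qquad m_j(x)=\sum_i\psi(D_i+x).
\]
For a regular block, $m_j'\ge c_2b$ on $[-1,1]$. The set of $x\in[-1,1]$ with
$|m_j(x)|\le2\epsilon\rho\sqrt b$ is therefore an interval of length at most
$4\epsilon\rho/(c_2\sqrt b)$. By Chebyshev's inequality, applied to $S_j-m_j(x_j)$ and to
$x_j$,
\[
\p\big(|S_j|\le\epsilon\rho\sqrt b\,\big|\,U\big)
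\le\frac1{\epsilon^2\rho^2}+\frac{c_1^2\rho^2}{b}+\frac{2\epsilon}{c_1c_2}.
\]
The middle term is $O(b^{2d-1})$. We can thus fix $\epsilon$ and then $\rho_0$ so that the
right side is at most $1/8$ when $\rho\ge\rho_0$ and $n$ is large.

Suppose that $\rho\ge\rho_0$. By Hoeffding's inequality, at most $t/4$ regular blocks have
$|S_j|\le\epsilon\rho\sqrt b$, except with conditional probability $e^{-t/32}$. Together
with Step 2, at most $3t/8$ blocks have this property, and (O) gives
$\hat s\ge\epsilon\rho/2$. If instead $\rho<\rho_0$, then $\hat s\ge1>\rho/\rho_0$ by
definition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sign}\,a)]
Outside the event in Lemma \ref{lem:shat}, acceptance and (O) imply
$|S_0|\ge c\rho\sqrt n\,t^{d+1/2}$ for large $n$. By Lemma \ref{lem:S0}, this has
probability at most $4e^{-ct}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:all}}

\begin{proof}[Proof of a)]
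Take $\sigma=1$ and $\mu=0$, and write $\delta=\delta_n\ge1$. Let
$v(\lambda)=\delta^2/(1+n^2\lambda^2)$ and $\Sigma=T_n(1+v)$. Since
$\tr\Sigma^{-1}\le n$, the Kullback--Leibler divergence of $\p$ from $N(0,\Sigma)$ is at
most
\[
\tfrac12\log\det\Sigma+\tfrac12\Delta_n^2z^\top\Sigma^{-1}z .
\]
By \eqref{eq:inv} and $|\hat z|^2\le Cn^2/(1+n^2\lambda^2)$,
\[
\Delta_n^2z^\top\Sigma^{-1}z\le C\delta^2\int_{\mathbb R}\frac{d\omega}{1+\omega^2+\delta^2}
\le C\delta .
\]
In the discrete Fourier basis, the diagonal entries of $T_n(v)$ are the Fej\'er means of
$v$ at the points $\lambda_j=2\pi j/n\in(-\pi,\pi]$. The Fej\'er kernel is at most
$Cn/(1+n^2\lambda^2)$ on $[-\pi,\pi]$. Splitting the convolution according to whether the
argument of $v$ exceeds $|\lambda_j|/2$ in absolute value bounds these entries by
$C\delta^2/(1+j^2)$. Hadamard's inequality gives
\[
\log\det\Sigma\le\sum_{j\in\mathbb Z}\log\Big(1+\frac{C\delta^2}{1+j^2}\Big)\le C\delta .
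\]

Let $Q_n$ be centred Gaussian with spectral density $1+v+\epsilon_n|\lambda|^{-2d}$. Since
$v$ has bounded variation, $\gamma_k\sim c_nk^{2d-1}$. By continuity, for $\epsilon_n>0$
small enough the divergence of $\p$ from $Q_n$ is still at most $C\delta$. By the data
processing inequality, it is at least $\p(\A_n)\log\{1/Q_n(\A_n)\}-\log2$. This proves a).
\end{proof}

For b) we show that a stationary Gaussian sequence is exponentially unlikely to place most
of its energy in one interior coordinate. The averaging over windows in \eqref{eq:lev}
adapts an argument of \citet{BE} and \citet{Avron}.

\begin{lemma}\label{lem:spike}
Let $D=(D_1,\dots,D_q)$ be centred, stationary and Gaussian, and let
$1\le l\le k\le q+1-l$. Then
\[
\p\Big(D_k^2>\sum_{j\ne k}D_j^2\Big)\le3e^{-l/64}.
\]
\end{lemma}

\begin{proof}
The event is open. By adding a small white noise and passing to the limit, we may assume
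that $\Sigma=\Cov(D)$ is invertible. Choose $y>0$ such that
$\Pi=\Sigma(\Sigma+y\,\mathrm{Id})^{-1}$ has trace $r=l/16$.

Let $U$ be $D$ plus independent Gaussian white noise of variance $y$. Then
\[
\Pi_{kk}=1-y/\Var(U_k\mid U_j,\ j\ne k),
\]
and this can only increase if we use fewer coordinates. Let $\Pi'$ be the analogue of $\Pi$
for $l$ consecutive coordinates, with the same $y$. All $l$ windows of length $l$ that
contain $k$ lie in $\{1,\dots,q\}$. By stationarity, $\Pi_{kk}\le\Pi'_{ii}$ for every
$i\le l$. Averaging over $i$ and using eigenvalue interlacing, we obtain
\begin{equation}\label{eq:lev}
\Pi_{kk}\le\tr\Pi'/l\le\tr\Pi/l=1/16 .
\end{equation}

Put $H=D_k-(\Pi D)_k$. Since $\Pi^2\preceq\Pi$, we have $|(\Pi D)_k|\le\|D\|/4$. Since
$(\mathrm{Id}-\Pi)\Sigma(\mathrm{Id}-\Pi)\preceq y\Pi$, we have $\Var H\le y/16$. On the
event in question, $|D_k|\ge\|D\|/\sqrt2$, and hence $|H|\ge\|D\|/3$. So either
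$\|D\|^2\le yr/2$ or $H^2\ge yr/18$.

The second event has probability at most $2e^{-4r/9}$. By Markov's inequality and
$\log(1+x)\ge x/(1+x)$, the first has probability at most
\[
e^{r/4}\,\E e^{-\|D\|^2/(2y)}=e^{r/4}\det(\mathrm{Id}+\Sigma/y)^{-1/2}\le e^{-r/4}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of b)]
Write $t=t_n$. Let $\bar X^{(1)},\dots,\bar X^{(3t)}$ be the means of consecutive blocks of
length $b=[n/(3t)]$. For $e\in\{0,1,2\}$ and $1\le j\le t-1$, put
\[
D^{(e)}_j=\bar X^{(3j+e)}-\bar X^{(3j+e-2)} .
\]
Let $l=[\tau t/2]$. We accept $H_0$ if $(D_k^{(e)})^2>\sum_{j\ne k}(D_j^{(e)})^2$ for some
$e$ and some $k$ with $l\le k\le t-l$. Under any stationary Gaussian law, Lemma
\ref{lem:spike} bounds the acceptance probability by $9te^{-l/64}$. This is at most
$e^{-\tau t/200}$ for large $n$.

Under the null hypothesis, choose $e$ and $k$ so that $k^*$ lies in block $3k+e-1$. Then
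$k/t\to\theta$, so $l\le k\le t-l$ for large $n$. The variable $D^{(e)}_k$ has mean
$\Delta_n$, and all other $D_j^{(e)}$ have mean zero. The test therefore accepts if
$\|D^{(e)}-\E D^{(e)}\|<|\Delta_n|/2$. Since the covariances of the noise are summable,
$\E\|D^{(e)}-\E D^{(e)}\|^2\le Ct/b\le Ct^2/n$. By Markov's inequality, the rejection
probability is at most $Ct^2/(n\Delta_n^2)$.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem[Avron et~al.(2019)]{Avron} Avron, H., Kapralov, M., Musco, C., Musco, C.,
Velingker, A. and Zandieh, A. (2019). A universal sampling method for reconstructing
signals with simple Fourier transforms. \emph{Proc. 51st ACM Symposium on Theory of
Computing}.

\bibitem[Baek and Pipiras(2012)]{BP} Baek, C. and Pipiras, V. (2012). Statistical tests for
a single change in mean against long-range dependence. \emph{J. Time Series Anal.}
\textbf{33} 131--151.

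\bibitem[Berkes et~al.(2006)]{BHKS} Berkes, I., Horv\'ath, L., Kokoszka, P. and Shao, Q.-M.
(2006). On discriminating between long-range dependence and changes in mean.
\emph{Ann. Statist.} \textbf{34} 1140--1165.

\bibitem[Betken(2016)]{Betken} Betken, A. (2016). Testing for change-points in long-range
dependent time series by means of a self-normalized Wilcoxon test. \emph{J. Time Series
Anal.} \textbf{37} 785--809.

\bibitem[Bhattacharya et~al.(1983)]{BGW} Bhattacharya, R.~N., Gupta, V.~K. and Waymire, E.
(1983). The Hurst effect under trends. \emph{J. Appl. Probab.} \textbf{20} 649--662.

\bibitem[Blumenthal et~al.(1961)]{BGR} Blumenthal, R.~M., Getoor, R.~K. and Ray, D.~B.
(1961). On the distribution of first hits for the symmetric stable processes.
\emph{Trans. Amer. Math. Soc.} \textbf{99} 540--554.

\bibitem[Borwein and Erd\'elyi(2006)]{BE} Borwein, P. and Erd\'elyi, T. (2006).
Nikolskii-type inequalities for shift invariant function spaces. \emph{Proc. Amer. Math.
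Soc.} \textbf{134} 3243--3246.

\bibitem[Bucur(2016)]{Bucur} Bucur, C. (2016). Some observations on the Green function for
the ball in the fractional Laplace framework. \emph{Commun. Pure Appl. Anal.} \textbf{15}
657--699.

\bibitem[Cox and Stuart(1955)]{CS} Cox, D.~R. and Stuart, A. (1955). Some quick sign tests
for trend in location and dispersion. \emph{Biometrika} \textbf{42} 80--95.

\bibitem[Dehling et~al.(2017)]{DRT} Dehling, H., Rooch, A. and Taqqu, M.~S. (2017). Power
of change-point tests for long-range dependent data. \emph{Electron. J. Stat.} \textbf{11}
2168--2198.

\bibitem[Gerstenberger(2018)]{Gerstenberger} Gerstenberger, C. (2018). Robust
discrimination between long-range dependence and a change in mean. arXiv:1804.01268.

\bibitem[Giraitis et~al.(2001)]{GKL} Giraitis, L., Kokoszka, P. and Leipus, R. (2001).
Testing for long memory in the presence of a general trend. \emph{J. Appl. Probab.}
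\textbf{38} 1033--1054.

\bibitem[Hidalgo and Robinson(1996)]{HR} Hidalgo, J. and Robinson, P.~M. (1996). Testing
for structural change in a long-memory environment. \emph{J. Econometrics} \textbf{70}
159--174.

\bibitem[Hurst(1951)]{Hurst} Hurst, H.~E. (1951). Long-term storage capacity of reservoirs.
\emph{Trans. Amer. Soc. Civil Eng.} \textbf{116} 770--799.

\bibitem[Kac et~al.(1953)]{KMS} Kac, M., Murdock, W.~L. and Szeg\H o, G. (1953). On the
eigenvalues of certain Hermitian forms. \emph{J. Rational Mech. Anal.} \textbf{2} 767--800.

\bibitem[Keshavarz et~al.(2015)]{KSN} Keshavarz, H., Scott, C. and Nguyen, X. (2015).
Optimal change point detection in Gaussian processes. arXiv:1506.01338.

\bibitem[K\"unsch(1986)]{Kuensch} K\"unsch, H. (1986). Discrimination between monotonic
trends and long-range dependence. \emph{J. Appl. Probab.} \textbf{23} 1025--1030.

\bibitem[Laptev and Safarov(1996)]{LS} Laptev, A. and Safarov, Yu. (1996). Szeg\H o type
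limit theorems. \emph{J. Funct. Anal.} \textbf{138} 544--559.

\bibitem[Shao(2011)]{Shao} Shao, X. (2011). A simple test of changes in mean in the
possible presence of long-range dependence. \emph{J. Time Series Anal.} \textbf{32}
598--606.

\end{thebibliography}

\end{document}
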